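# Graph-based Computational Separations for Learning Binary Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We investigate whether the choice of labeled pairs affects the *time* needed to learn a binary relation. A labeler receives $n$ i.i.d. instances and labels the edges of a graph on them. Assuming one-way functions, we construct, for every connected graph $F$, a class of relations that is learnable in polynomial time under the uniform distribution from disjoint copies of $F$, yet cannot be efficiently predicted with constant advantage from any sparse training graph that omits $F$. Here "sparse" covers all graphs of subpolynomial degree and every nowhere dense class, such as planar graphs of unbounded degree. In particular, ordering connected labeling patterns by computational power gives exactly the subgraph order. The proof rests on an unconditional theorem: the density of $F$ in a random graph model can be hidden from all polynomial-size $F$-free graphs of bounded treedepth. We also show that $n^{1+\delta}$ random pairs can simulate any statistical learner for any fixed pattern. Thus, when $F$ has a cycle, our class is efficiently learnable from $n^{1+\delta}$ random pairs, but not from $n^{1+o(1)}$.

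## 1 Introduction

We study the learning of a *binary relation* $r:\mathcal X^2\to\{0,1\}$ in the framework of London, Huang and Getoor (2013). There are $n$ independent instances, and a *labeler*, who does not look at them, selects $m$ pairs to label. These pairs form a *training graph*. London et al. measure its value by the ratio $m/\rho$, where $\rho$ is the maximum degree. The ratio is $n/2$ for every regular graph, and pruning disjoint triangles to a matching lowers it by only a third. This leaves a natural question. If the learner must run in polynomial time, does a helpful labeler have any reason to prefer one regular graph to another?

We show that it does, and that among sparse graphs nothing substitutes for a missing subgraph. For example, one class of relations is easy to learn from disjoint triangles. The same class is hard to learn from independent pairs, from triangle-free regular graphs of any constant degree, from $n\log n$ random pairs, and from every triangle-free planar graph.

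The main obstacle is that a graph can reveal information about patterns it does not contain. The densities of long cycles determine the spectrum of a relation, and hence its density of triangles. Vertices of high degree make matters worse. Two vertices with many common neighbors can be tested for having the same hidden attributes, and if they do, a path of length three between them behaves like a triangle. A separation must defeat every such construction, including nested ones, while leaving a signal that real triangles can detect in polynomial time.

In Section 3, we show that random subsampling reduces a sparse graph to bounded treedepth, and that $F$-free graphs of bounded treedepth are generated by finitely many templates. In Section 4, we hide the density of $F$ from all of these templates (Theorem 3) and deduce the separation (Theorem 4). In Section 5, we turn to the random labeler and locate the number of pairs at which the separation disappears.

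### 1.1 Related Work

Work on learning from overlapping pairs has concentrated on statistical questions. Usunier et al. (2006) and London et al. (2013) use graph colorings, and Wang et al. (2017, 2018) use fractional matchings. Coregliano and Malliaris (2024) characterize learnability when all pairs are labeled.

Dependent examples are known to help computation in other models. Random walks on the hypercube allow efficient learning of DNF (Bshouty et al., 2005), and of juntas by gradient descent (Cornacchia et al., 2026). Closest to our work, Elbaz et al. (2007) use one-way functions to separate random walks from independent uniform examples. The cryptographic part of our construction follows their approach: the key of a pseudorandom target is spread over correlated examples, and a chain of keys handles every accuracy. Their result compares two sampling models. Ours compares each finite pattern with all sparse labelers, which may themselves be highly dependent.

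Our combinatorial starting point is the independence of subgraph densities (Erdős et al., 1979), which lets two graphs agree on any finite list of densities that excludes $F$. Agreement on infinite families is the subject of *homomorphism indistinguishability* (Roberson, 2022; Neuen and Seppelt, 2026). The cycle example shows that exact agreement is impossible for our purposes, so we prove an approximate form. One step uses moment matching for sums of discrete variables, in the spirit of Daskalakis and Papadimitriou (2015).

## 2 Preliminaries

This section fixes the learning model. Throughout, $F$ is a fixed connected graph on $[k]=\{1,\dots,k\}$ with $f\ge1$ edges. A graph is *$F$-free* if it has no subgraph isomorphic to $F$, induced or not. We write $d_{\rm TV}$ for total variation distance. The size parameter $\lambda$ ranges over powers of two.

### 2.1 Problem Setting

Instances are bit strings of length $\mathrm{poly}(\lambda)$, and relations are reflexive and symmetric. The results carry over to antisymmetric relations by flipping $r(x,y)$ whenever $x$ follows $y$ lexicographically.

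A *labeler* is a sequence of possibly random graphs $G_n$ on $[n]$, independent of the instances and the target. The training set consists of $G_n$, i.i.d. instances $x_1,\dots,x_n$, and the labels $r(x_u,x_v)$ for $uv\in E(G_n)$. The *$F$-labeler* uses $\lfloor n/k\rfloor$ disjoint copies of $F$. The *risk* of a hypothesis is its probability of error on a pair of fresh independent instances.

### 2.2 Efficient Learning

A *learning problem* specifies, for each $\lambda$, a class of relations and an instance distribution. It is *efficiently learnable* from a labeler if some algorithm, given $\lambda$ and $\epsilon$, chooses $n$, runs in time $\mathrm{poly}(\lambda,1/\epsilon)$, and for every target outputs a circuit of risk at most $\epsilon$ with probability at least $9/10$.

An *$F$-statistic* is the expectation of an efficiently computable $[0,1]$-valued function of the instances and labels on one copy of $F$. An efficient learner is *statistical* if it uses the data only through estimates of $F$-statistics to inverse-polynomial tolerance, and succeeds for all estimates within that tolerance. This adapts the definitions of Kearns (1998) and Feldman and Ghazi (2017). By Hoeffding's inequality, the $F$-labeler supplies such estimates.

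By *one-way functions* we mean functions that are one-way against polynomial-size circuits. We use them as follows.

**Theorem 1** (Goldreich et al., 1986; Håstad et al., 1999). *If one-way functions exist, then for any polynomial input and output lengths there is a polynomial-time family $\phi_\kappa$, $\kappa\in\{0,1\}^\lambda$, such that polynomial-size oracle circuits distinguish $\phi_\kappa$, for uniform $\kappa$, from a random function with advantage $\lambda^{-\omega(1)}$.*

## 3 Sparse Training Graphs

In this section, we define the labelers covered by our lower bound and reduce their graphs to a finite list of shapes.

### 3.1 Coloring Numbers

**Definition 1** (Weak Coloring Number; Kierstead and Yang, 2003). Given a linear order on $V(G)$, a vertex $v$ *weakly $\ell$-reaches* $u$ if $u$ is the least vertex on some path from $v$ to $u$ with at most $\ell$ edges. Let $\mathrm{wcol}_\ell(G)$ be the minimum, over orders, of the largest number of vertices weakly $\ell$-reached by one vertex.

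**Definition 2** (Sparse and Poor Labelers). A labeler is *sparse* if $\Pr[\mathrm{wcol}_\ell(G_n)>n^\eta]\to0$ for all fixed $\ell$ and $\eta>0$. It is *$F$-poor* if, for all $\eta>0$, the probability that $G_n$ has more than $n^\eta$ vertex-disjoint copies of $F$ tends to zero.

Since $\mathrm{wcol}_\ell(G)\le(\rho+1)^\ell$, maximum degree $n^{o(1)}$ implies sparsity. Much larger degrees are also allowed. A class is *nowhere dense* if, for each $\ell$, there is a complete graph that no member contains as a subdivision with paths of length at most $\ell$. Planar graphs and all other proper minor-closed classes are examples.

**Theorem 2** (Nešetřil and Ossona de Mendez, 2011). *If $\mathcal C$ is nowhere dense, then for all $\ell$ and $\eta>0$, every sufficiently large $G\in\mathcal C$ satisfies $\mathrm{wcol}_\ell(G)\le|V(G)|^\eta$.*

A graph has *treedepth* at most $d$ if there is a rooted forest on its vertices, with at most $d$ levels, in which every edge of the graph joins an ancestor to a descendant.

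**Lemma 1.** *Let $a\ge1$ and $d=2^{a-1}$. Keep each vertex of an $n$-vertex graph $G$ independently with probability $p$. The kept vertices induce a graph of treedepth at most $d$, except with probability at most $n(p\cdot\mathrm{wcol}_d(G))^a$.*

*Proof.* Fix an optimal order. Every path on $2^{a-1}$ vertices has a vertex that weakly reaches at least $a$ vertices along the path. This is clear for $a=1$. For larger $a$, delete the least vertex and apply induction to the longer remaining side; the vertex found there also reaches the deleted one.

If the treedepth exceeds $d$, a depth-first search forest of the kept graph contains a path on $d$ vertices. Some vertex of $G$ then weakly $d$-reaches $a$ kept vertices. A union bound completes the proof. ∎

### 3.2 Templates

**Definition 3** (Template). A *template* is a finite graph $\Gamma$ whose vertices are partitioned into bags $B_s$, indexed by the nodes of a rooted tree. The root bag may be empty. Each edge lies within a bag or joins a bag to an ancestor bag. Let $A_s$ be the union of the bags strictly above $s$. Define graphs $\Gamma_s(a,N)$ from the leaves upward:

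- $\Gamma_s(1,N)$ is formed by gluing, along $A_s\cup B_s$, the subgraph of $\Gamma$ induced by that set and the graphs $\Gamma_{s'}(N,N)$ for all children $s'$ of $s$.
- $\Gamma_s(a,N)$ is formed by gluing $a$ copies of $\Gamma_s(1,N)$ along $A_s$.

Parallel edges are always merged. The *expansion* $\Gamma(N)$ is $\Gamma_{\rm root}(1,N)$.

Thus an expansion repeats each bag $N$ times beneath each copy of its parent. The next lemma is a version of the standard finiteness argument for treedepth (see Nešetřil and Ossona de Mendez, 2012).

**Lemma 2.** *For each $d$ there is a finite list of templates of height at most $d$, all of whose expansions are $F$-free, such that every $F$-free graph with treedepth at most $d$ and at most $N$ vertices is a subgraph of some $\Gamma(N)$ from the list.*

*Proof.* Take a forest witnessing the treedepth of such a graph $G$, and join its trees under a dummy root. Define *types* from the leaves upward. The type of $v$ records its depth, the depths of the ancestors adjacent to it, and the number of its children of each type, truncated at $k$. There are finitely many types.

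From the type of the root, build a graph $G^*(N)$ downward. Give each vertex the recorded number of children of a type if that number is less than $k$, and $N$ such children otherwise. Add edges as the types prescribe. Then $G^*(k)\subseteq G\subseteq G^*(N)$.

For any $N'$, a set of $k$ vertices of $G^*(N')$ meets at most $k$ child subtrees of each vertex, so it lies in a copy of a subgraph of $G^*(k)$. Hence $G^*(N')$ is $F$-free. Finally, $G^*(N')$ is the expansion of a template on $G^*(1)$: the dummy root and each replicated vertex start a new bag, and every other vertex joins its parent's bag. ∎

## 4 Computational Separations

In this section, we first hide one bit in the density of $F$. We then use such bits to encode the key of a pseudorandom relation.

### 4.1 Hiding a Subgraph Density

A *kernel* is a symmetric function $W:\Omega^2\to[0,1]$ on a finite set. Given a graph $G$, draw independent uniform *latent values* $z_v\in\Omega$, and label each edge $uv$ independently with 1 with probability $W(z_u,z_v)$. Let $P_G^W$ be the law of the labels. The *density* $t(G,W)$ is the probability that all labels are 1. We identify a graph with its $\{0,1\}$-valued kernel.

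Our kernels are averages of many independent *layers*. Given graphs $U_1,\dots,U_\lambda$ on a set $Z$, put
$$W(z,z')=\frac1\lambda\sum_{i=1}^\lambda U_i(z_i,z_i'),\qquad z,z'\in Z^\lambda. \tag{1}$$

**Definition 4** (Gadget). A *gadget* is a pair of nonempty lists $\mathcal A_0,\mathcal A_1$ of equal length, consisting of graphs on a common set $Z$ whose size is a power of two. For $b\in\{0,1\}$, let $U^b_1,\dots,U^b_\lambda$ be the first $\lambda$ entries of the concatenation $\mathcal A_b\,\mathcal A_0\mathcal A_1\,\mathcal A_0\mathcal A_1\cdots$. Let $W_b$ be the kernel (1) with these layers.

The two kernels differ in a bounded number of layers. The remaining layers will conceal this difference from vertices of high degree.

**Lemma 3.** *For every $K\ge k$ there is a gadget for which*
$$\sum_{U\in\mathcal A_1}t(H,U)-\sum_{U\in\mathcal A_0}t(H,U) \tag{2}$$
*is positive for $H=F$ and zero for every $F$-free $H$ with at most $K$ vertices.*

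*Proof.* Take $|Z|\ge kK$. For $S\subseteq E(F)$ and $0\le a\le K$, form $U_{S,a}$ from $([k],S)$ by replacing each vertex with $a$ nonadjacent twins and padding with isolated vertices. Since Vandermonde matrices are invertible, there are integers $c_0,\dots,c_K$ such that $\sum_a c_aa^j$ is positive for $j=k$ and zero for all other $j\in\{0,\dots,K\}$.

Give $U_{S,a}$ multiplicity $(-1)^{f-|S|}c_a$. Positive multiplicities define $\mathcal A_1$ and negative ones define $\mathcal A_0$. The multiplicities sum to zero, so the lists have equal length and (2) vanishes for edgeless $H$.

Otherwise, delete the isolated vertices of $H$, which changes no density, and suppose $j$ vertices remain. By inclusion–exclusion over $S$, (2) equals
$$|Z|^{-j}\Big(\sum_a c_aa^j\Big)\cdot\#\{\text{homomorphisms }H\to F\text{ covering every edge of }F\}.$$
This is nonzero exactly when $j=k$ and such a homomorphism exists, in which case it is an isomorphism. ∎

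We also need a smoothing lemma. Let $(\nu_\tau)_{\tau\in\Sigma}$ be a finite family of finitely supported distributions on $\mathbb Z^D\times T$, where $T$ is a finite abelian group. For $h\in\mathbb N^\Sigma$, let $\nu^h$ be the law of a sum of independent variables, $h_\tau$ of which have law $\nu_\tau$.

**Lemma 4.** *Fix $M\ge1$. Let $\Lambda$ consist of all $w\in\mathbb Z^\Sigma$ such that $\sum_\tau w_\tau\,\mathrm{cum}(\nu_\tau)=0$ for every joint cumulant $\mathrm{cum}$, of order $1,\dots,M$, of the $\mathbb Z^D$-coordinates. There is an integer $q\ge1$ such that, for every fixed $\alpha>0$,*
$$d_{\rm TV}(\nu^h,\nu^{h'})=O(\lambda^{-(M-1)/2})$$
*whenever $h-h'\in q\Lambda$ and all entries of $h,h'$ lie in $[\alpha\lambda,\lambda]$.*

The proof is given in Appendix A.

We apply this lemma at each node of a template. Fix a template $\Gamma$, an integer $M\ge1$, and a finite set $\mathcal U$ of graphs on $Z$. Consider kernels (1) with layers in $\mathcal U$. Once the latent values on $A_s$ are given, each layer has a *state*
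$$\tau=(U,\zeta)\in\Sigma_s:=\mathcal U\times Z^{A_s}.$$
The *histogram* $h\in\mathbb N^{\Sigma_s}$ counts the layers in each state. By symmetry among layers, $h$ determines the conditional law of the labels on those edges of $\Gamma_s(1,N)$ that are not inside $A_s$. Call this law $P_s(h)$.

For a graph $H$ whose vertices include $A_s$, the *rooted density* $t_H(U,\zeta)$ is the probability that a uniform extension of $\zeta$ is a homomorphism from $H$ to $U$. Let $g$ be the height of $s$, with leaves at height zero. Call $w\in\mathbb Z^{\Sigma_s}$ *null at $s$* if
$$\sum_\tau w_\tau t_H(\tau)=0\quad\text{for all spanning subgraphs }H\subseteq\Gamma_s(M^{g+1},M^{g+1}).$$

**Lemma 5.** *For each node $s$, of height $g$, there is an integer $q_s\ge1$ such that, for every fixed $\alpha>0$,*
$$d_{\rm TV}(P_s(h),P_s(h'))=O(N^g\lambda^{-(M-1)/2})$$
*whenever the histograms $h,h'$ have all entries at least $\alpha\lambda$ and $h-h'$ is $q_s$ times a vector that is null at $s$. Neither $q_s$ nor the implied constant depends on $N$ or $\lambda$.*

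*Proof.* We induct on $g$. Reveal the latent values on $B_s$. A layer in state $\tau$ moves to a state $(\tau,\xi)$ in $\Sigma^+=\mathcal U\times Z^{A_s\cup B_s}$, where $\xi\in Z^{B_s}$ is uniform and independent across layers. Let $h_+,h_+'$ be the resulting random histograms. By Hoeffding's inequality, all their entries are at least $\alpha\lambda/(2|Z|^{|B_s|})$, except with probability $e^{-\Omega(\lambda)}$.

Let $q$ be the product of $q_{s'}$ over the children of $s$, with $q=1$ at a leaf. Define a group homomorphism on $\mathbb Z^{\Sigma^+}$ by
$$\Phi(w)=\Big(\big(\textstyle\sum_\sigma w_\sigma t_H(\sigma)\big)_H,\ \ w\bmod q\Big),$$
where $H$ ranges over the spanning subgraphs of $\Gamma_s(1,M^g)$, rooted at $A_s\cup B_s$. After scaling the first component by a power of $|Z|$, its values lie in a group $\mathbb Z^D\times T$.

Suppose that $h_+,h_+'$ satisfy the lower bound above and $\Phi(h_+)=\Phi(h_+')$. Given the revealed values, the labels on the individual edges inside $A_s\cup B_s$ and on the copies of the child subtrees are independent. The individual edges have the same laws under both histograms, because $H$ may be a single edge. For each child $s'$, the difference $h_+-h_+'$ is $q_{s'}$ times a vector null at $s'$. Applying induction to the $N$ copies of each child shows that the conditional laws are within $O(N^g\lambda^{-(M-1)/2})$. At a leaf they are equal.

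By coupling, it now suffices to prove
$$d_{\rm TV}(\Phi(h_+),\Phi(h_+'))=O(\lambda^{-(M-1)/2}). \tag{3}$$
Let $\nu_\tau$ be the law of $\Phi$ applied to the unit vector at $(\tau,\xi)$. The laws in (3) are $\nu^h$ and $\nu^{h'}$. A joint cumulant of $\nu_\tau$ of order $j\le M$ is a linear combination, with coefficients independent of $\tau$, of the products
$$\prod_{C\in\pi}\mathbb E_\xi\prod_{i\in C}t_{H_i}(\tau,\xi),$$
where $\pi$ is a partition of $[j]$.

Each product is a rooted density $t_{H'}(\tau)$. To obtain $H'$, glue the graphs $H_i$ within each part $C$ along $A_s\cup B_s$, then glue the parts along $A_s$. Merging parallel edges is harmless because the layers are $\{0,1\}$-valued. The result is a subgraph of $\Gamma_s(M,M^{g+1})$. Therefore every vector null at $s$ belongs to the lattice $\Lambda$ of Lemma 4. Taking $q_s$ from that lemma proves (3). ∎

**Theorem 3.** *For all positive integers $c,d$ there are a gadget and a constant $\gamma>0$ such that, for all large $\lambda$:*

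*(a) $t(F,W_1)-t(F,W_0)=\gamma\lambda^{-f}$;*

*(b) $d_{\rm TV}(P_G^{W_0},P_G^{W_1})=O(\lambda^{-c})$, uniformly over $F$-free graphs $G$ with treedepth at most $d$ and at most $\lambda^c$ vertices.*

*Proof.* Set $M=2c(d+1)+1$ and take the templates of Lemma 2. For each template, $\Gamma_{\rm root}(M^{d+1},M^{d+1})$ is a disjoint union of expansions. It is $F$-free because $F$ is connected. Let $K\ge2f$ bound the orders of these finitely many graphs.

Take the gadget of Lemma 3 for this $K$, and let $\mathcal U$ be the set of graphs in it. Let $q$ be the product over templates of the integers $q_{\rm root}$ from Lemma 5. Repeat each list of the gadget $q$ times, which leaves $\mathcal U$ unchanged.

At the root, $A_s$ is empty and a histogram simply counts the layers of each kind. Every member of $\mathcal U$ occurs $\Omega(\lambda)$ times in both kernels, and the histograms differ by $q$ times a null vector. Lemma 5, with $N=\lambda^c$, bounds the distance on each $\Gamma(N)$ by $O(\lambda^{cd-c(d+1)})$. Passing to a subgraph cannot increase the distance, which proves (b).

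For (a), put $p_b(H)=\sum_i t(H,U_i^b)$. Expand $\lambda^f t(F,W_b)$ as a sum over assignments of edges to layers, and group the assignments by the partition of $E(F)$ they induce. A partition into subgraphs $F_1,\dots,F_j$ contributes
$$\sum_{i_1,\dots,i_j\text{ distinct}}\ \prod_{a=1}^j t(F_a,U^b_{i_a}).$$
By inclusion–exclusion over coincidences among the indices, this is a fixed polynomial in quantities $p_b(H)$, where $H$ is a disjoint union of some of the $F_a$. If $j\ge2$, every such $H$ is $F$-free and has at most $2f$ vertices, so the contribution does not depend on $b$. The partition with $j=1$ contributes $p_b(F)$. Thus (a) holds with the positive constant $\gamma=p_1(F)-p_0(F)$. ∎

Note that the exponent in (a) does not depend on $c$ or $d$. This is what allows one polynomial-time learner to read bits that are hidden from arbitrarily large polynomial samples.

### 4.2 A Separating Class

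We now define a class $\mathcal H^F_\lambda$. A uniformly random instance $x$ is parsed into the following independent fields:

- a *name* $a(x)\in\{0,1\}^\lambda$;
- a *level* $i\in[\lambda]$, the position of the first 1 in a block of $\lambda$ bits;
- a *slot* $j\in[\lambda^2]$;
- a *color* $\chi(x)\in[2^k]$;
- *pads* $p_0(x),\dots,p_{2^k}(x)$, of $\lambda^2$ bits each.

The pair $(i,j)$ is the *cell* of $x$, and has probability $\pi_i=2^{-i}\lambda^{-2}$. An instance whose level block is all zeros has no cell. Take $\phi_\kappa$ from Theorem 1, with $\lambda^2$ output bits, accepting names and unordered pairs of names as distinct inputs.

A target is specified by a gadget, strings $b_1,\dots,b_\lambda\in\{0,1\}^{\lambda^2}$, and a key $\kappa_\lambda$. We require that the gadget, written as lists of adjacency matrices, occupy at most $\log_2\lambda$ bits, and that
$$t(F,W_1)-t(F,W_0)\ge\lambda^{-f-1}. \tag{4}$$
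Every gadget from Theorem 3 qualifies for large $\lambda$. Split $b_i$ into $\lambda$ blocks of $\lambda$ bits, and define $\kappa_{i-1}$ as their XOR.

Set $r(x,x)=1$. If distinct instances $x,y$ do not share a cell, let $r(x,y)$ be the first bit of $\phi_{\kappa_0}(\{a(x),a(y)\})$. If they share cell $(i,j)$, compute
$$z(x)=\phi_{\kappa_i}(a(x))\oplus p_0(x),\qquad u=\phi_{\kappa_i}(\{a(x),a(y)\})\oplus p_{\chi(y)}(x)\oplus p_{\chi(x)}(y),$$
and define $z(y)$ in the same way. Using leading bits, read $z(x),z(y)$ as elements of $Z^\lambda$ and $u$ as an element of $[\lambda]$. Set
$$r(x,y)=U_u^{b_{ij}}\big(z(x)_u,z(y)_u\big).$$
These relations are symmetric and have circuits of a fixed polynomial size.

**Theorem 4.** *Assume that one-way functions exist, and let instances be uniform.*

*(a) $\mathcal H^F$ is efficiently learnable from the $F$-labeler, by a statistical learner.*

*(b) Consider any sparse $F$-poor labeler, any polynomially bounded $n=n(\lambda)$, and any polynomial-size circuits that predict the label of a fresh pair from the training set. For some target in $\mathcal H^F_\lambda$, the prediction is wrong with probability at least $1/2-o(1)$.*

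*Proof.* (a) On a copy of $F$ with instances $x_1,\dots,x_k$, consider the event that all instances lie in cell $(i,j)$, that $\chi(x_v)=v$ for each $v$, and that all labels are 1. Condition on these cells and colors, and on the names. Each vertex $v$ has its own pad $p_0(x_v)$, and each edge $vw$ has its own pads $p_w(x_v),p_v(x_w)$. The values $z$ and $u$ are therefore independent and uniform, whatever the keys. The event has probability exactly
$$(2^{-k}\pi_i)^k\,t(F,W_{b_{ij}}).$$

Let $I=\min\{\lambda,\lceil\log_2(2/\epsilon)\rceil\}$. For $i\le I$ we have $\pi_i\ge\epsilon/(4\lambda^2)$. Statistics with inverse-polynomial tolerance thus estimate every $t(F,W_{b_{ij}})$, $i\le I$, to within $\lambda^{-f-1}/3$. By (4), one of the at most $I\lambda^2+1$ ways of thresholding these estimates gives $b_1,\dots,b_I$, and hence $\kappa_0,\dots,\kappa_{I-1}$.

Try every threshold and each of the at most $2\lambda$ gadget descriptions. The correct choices determine $r$ except on pairs sharing a cell of level at least $I$. These pairs have probability at most $2^{-I}$. If $2^{-I}>\epsilon/2$, then $I=\lambda$ and $2^\lambda<2/\epsilon$, so we may also try every $\kappa_\lambda$. In either case we obtain polynomially many candidates, one of which has risk at most $\epsilon/2$. The risk of a candidate is an $F$-statistic. Estimate each risk to within $\epsilon/4$ and return the best candidate.

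(b) Let $n\le\lambda^c$ for an integer $c\ge1$, and put $d=2^{c+3}$. Use the gadget of Theorem 3 with parameters $c+4$ and $d$. Choose $b_1,\dots,b_\lambda,\kappa_\lambda$ uniformly. With probability $1-o(1)$, the graph $G=G_n$ and the instances satisfy three conditions:

1. Deleting some set $D$ of fewer than $\lambda$ vertices makes $G$ $F$-free.
2. Every cell induces a subgraph of treedepth at most $d$.
3. The $n+2$ training and test instances have distinct names, and the two test instances do not share a cell.

Indeed, with probability $1-o(1)$, both $\mathrm{wcol}_d(G)$ and the maximum number of disjoint copies of $F$ are at most $\sqrt\lambda$. This is trivial if $n\le\sqrt\lambda$, and otherwise follows from Definition 2 with $\eta=1/(2c)$. The vertices of a maximal family of disjoint copies then form $D$. By Lemma 1, condition 2 fails with probability at most $\lambda^3\cdot\lambda^c\cdot\lambda^{-(c+4)}$. Condition 3 fails with probability at most $(n+2)^22^{-\lambda}+\lambda^{-2}$.

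Fix a graph and instances satisfying these conditions. Call a cell, and its bit $b_{ij}$, *exposed* if the cell contains a vertex of $D$. Unexposed cells induce $F$-free graphs. Since $|D|<\lambda$, every $b_i$ has a block with no exposed bit.

For $0\le i\le\lambda$, define an experiment $E_i$ that generates the training and test labels with two changes at each level $i'>i$. It replaces $\phi_{\kappa_{i'}}$ by an independent random function, and it uses the layers of $W_0$ in every unexposed cell. The remaining keys are still computed from the original strings. Thus $E_\lambda$ is the real experiment.

In $E_i$, the key $\kappa_i$ is used only through $\phi_{\kappa_i}$. It is also uniform and independent of everything else used. For $i=\lambda$ this holds by definition. For $i<\lambda$, the only other information used about $b_{i+1}$ is its exposed bits, and these miss an entire block. By Theorem 1, replacing $\phi_{\kappa_i}$ with a random function changes the predictor's success probability by $\lambda^{-\omega(1)}$. This bound is uniform over $i$, the graph and the instances, since they can be hard-wired into a distinguisher.

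Suppose $i\ge1$ and this replacement has been made. The names are distinct, so, given the strings $b$, the labels inside cell $(i,j)$ have law $P_{G_{ij}}^{W_{b_{ij}}}$, where $G_{ij}$ is the graph induced by that cell. They are independent of all other labels. By Theorem 3, switching the unexposed cells of level $i$ to $W_0$ changes the joint law by $O(\lambda^2\lambda^{-c-4})$. The result is $E_{i-1}$.

Summing over levels, the success probabilities in $E_\lambda$ and $E_0$ differ by $o(1)$. Finally, replace $\phi_{\kappa_0}$ in $E_0$ by a random function. By condition 3, the test label is now an independent fair bit. The average error over targets is therefore at least $1/2-o(1)$. ∎

### 4.3 Discussion of the Separations

Theorem 4 determines how finite patterns compare.

**Corollary 1.** *Assume that one-way functions exist, and let $F,F'$ be connected graphs with at least one edge. Every problem efficiently learnable from the $F$-labeler is efficiently learnable from the $F'$-labeler if and only if $F$ is a subgraph of $F'$.*

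*Proof.* If $F\subseteq F'$, discard the extra labels. Otherwise the $F'$-labeler is $F$-free and has bounded degree, so Theorem 4 applies. ∎

For instance, disjoint triangles and disjoint squares are incomparable, although both are 2-regular. Both are strictly stronger than independent pairs. The gap is purely computational: $\log|\mathcal H^F_\lambda|=O(\lambda^3)$, so an unbounded learner needs only $O(\lambda^3/\epsilon)$ independent pairs. Some hardness assumption is necessary, since that learner could be made efficient if $\mathrm P=\mathrm{NP}$.

The $F$-poor hypothesis cannot be weakened to allow $n^\delta$ copies. If $G_n$ always contains $n^\delta$ disjoint copies of $F$, a greedy search finds $n^\delta/k$ of them, which simulates the $F$-labeler with polynomial overhead.

There is also an unconditional consequence for estimation. Place $W_b$ on a $\lambda^{-2}$ fraction of a larger latent space, and set the kernel to zero elsewhere. The two $F$-densities differ by at least $\lambda^{-2k-f-1}$. For a sparse $F$-poor labeler with $n\le\lambda^c$, the vertices falling in this fraction avoid $D$ and induce bounded treedepth with probability $1-o(1)$. Theorem 3 then makes the two label distributions $o(1)$-close. Thus no such labeler can estimate the $F$-density of an arbitrary kernel to within $\epsilon$ from $\mathrm{poly}(1/\epsilon)$ vertices.

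## 5 On Random Subsampling and the Power of Extra Pairs

We have shown that a sparse labeler cannot make up for a missing pattern. In this section, we show that slightly denser random subsampling can, for every statistical learner. The *random labeler* selects $m=m(n)$ pairs uniformly without replacement. Our argument combines random matrix sparsification (Achlioptas and McSherry, 2007) with the telescoping proof of the counting lemma (Lovász, 2012).

We use the matrix Bernstein inequality (Tropp, 2012). Let $X_i$ be independent, centered $N\times N$ matrices with operator norms at most $B$. If $\sum\mathbb E X_iX_i^\top$ and $\sum\mathbb E X_i^\top X_i$ have norms at most $\sigma^2$, then
$$\Pr\Big[\big\|\textstyle\sum X_i\big\|\ge\Delta\Big]\le2N\exp\Big(\frac{-\Delta^2/2}{\sigma^2+B\Delta/3}\Big).$$

**Theorem 5.** *Fix $\delta>0$. Every problem with an efficient statistical learner for the $F$-labeler is efficiently learnable from the random labeler with $m\ge n^{1+\delta}$.*

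*Proof.* We first estimate one statistic $\mathbb E\psi$ from $N$ instances, when each pair is labeled independently with probability $p\ge(\log N)/N$. Let $Y$ be the full label matrix, with zero diagonal. Let $\hat Y$ equal $Y/p$ on labeled pairs and zero elsewhere. Expand $\psi$ multilinearly in the labels:
$$\psi(x,y)=\sum_{S\subseteq E(F)}\psi_S(x)\prod_{e\in S}y_e,\qquad|\psi_S|\le2^f.$$
For a symmetric $Y'\in[0,1]^{N\times N}$, let $\Psi(Y')$ be the average of this expression over injective placements of $F$ in $[N]$, with labels taken from $Y'$. By the bounded differences inequality, $|\Psi(Y)-\mathbb E\psi|=O(\sqrt{(\log N)/N})$ with probability at least $1-1/N$.

For each $S$, each edge $e\in S$, and each placement of the other $k-2$ vertices, form a matrix $T$. Its $(v,w)$ entry is the value of $\psi_S$ when the ends of $e$ are placed at $v,w$, or zero if the placement is not injective. There are $O(N^{k-2})$ such matrices.

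Write $\circ$ for the entrywise product. Given the instances, $T\circ(\hat Y-Y)$ is a sum of independent centered matrices, one for each pair, with $B\le2^f/p$ and $\sigma^2\le4^fN/p$. With probability at least $1-1/N$, therefore,
$$\max_T\|T\circ(\hat Y-Y)\|\le\Delta:=C_F\sqrt{(N\log N)/p},$$
for a constant $C_F$. By convex programming, we can then find in polynomial time a symmetric $Y'\in[0,1]^{N\times N}$ with $\max_T\|T\circ(\hat Y-Y')\|\le2\Delta$. We output $\Psi(Y')$.

To bound its error, replace $Y$ by $Y'$ one edge at a time in each monomial. Fix the placement of the $k-2$ vertices outside the edge being replaced. The remaining label factors have the form $g_1(v)g_2(w)$, with values in $[0,1]$. The change, summed over $v,w$, is at most
$$\big|g_1^\top(T\circ(Y-Y'))g_2\big|\le3\Delta N.$$
Averaging gives $|\Psi(Y')-\mathbb E\psi|=O(\sqrt{(\log N)/(pN)})$.

Now consider the random labeler, and let $p=m/(n(n-1))\ge n^{\delta-1}$. Draw $m'\sim\mathrm{Bin}(\binom n2,p)$ and keep a uniform set of $m'$ labeled pairs. Since $\Pr[m'>m]\le e^{-m/6}$, this simulates independent labeling up to that failure probability. If the learner requests at most $Q$ statistics, split the instances into $Q$ groups of size $N=\lfloor n/Q\rfloor$, and use a fresh group for each request. With probability $1-O(Q/N)$, every answer has error $O(\sqrt{Q(\log n)/n^\delta})$. A polynomial value of $n$ suffices. ∎

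**Corollary 2.** *Assume that one-way functions exist and that $F$ contains a cycle. Under the uniform distribution, $\mathcal H^F$ is efficiently learnable from the random labeler if $m\ge n^{1+\delta}$ for some fixed $\delta>0$, and is not if $m\le n^{1+o(1)}$.*

*Proof.* The first claim follows from Theorems 4(a) and 5. For the second, a Chernoff bound gives maximum degree $O(m/n+\log n)=n^{o(1)}$ with high probability, so the labeler is sparse. If $F$ has a cycle of length $g$, the expected number of such cycles in $G_n$ is at most $(2m/(n-1))^g\le n^{o(1)}$. By Markov's inequality the labeler is $F$-poor, and Theorem 4(b) applies. ∎

The learner in Theorem 5 need not see any copy of $F$. For $F=K_4$ and $m=\lceil n^{1+\delta}\rceil$ with $\delta<1/3$, the training graph is $K_4$-free with high probability and has maximum degree $O(n^\delta)$. Hence, for our class, subpolynomial degree cannot be relaxed to any fixed power of $n$.

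Two questions remain open. Our separations are for the uniform distribution, and we do not know whether one-way functions suffice for a distribution-free version. We also do not know whether a dense $F$-free labeler can replace the $F$-labeler for learners that are not statistical.

## A Proof of Lemma 4

Write $\mathbb A=\mathbb Z^D\times T$. Choose a point $a_\tau$ in the support of each $\nu_\tau$. Let $L$ be the subgroup generated by the differences $a-a_\tau$, for all $\tau$ and all $a$ in the support of $\nu_\tau$. Let $q$ be the order of the torsion subgroup of $\mathbb A/L$.

For $w\in\Lambda$, the first-order cumulant conditions put the $\mathbb Z^D$-part of $\sum_\tau w_\tau a_\tau$ in the real span of the projection of $L$. Since these vectors are integral and $T$ is finite, a nonzero multiple of $\sum_\tau w_\tau a_\tau$ lies in $L$. Consequently, $\sum_\tau w_\tau a_\tau\in L$ for every $w\in q\Lambda$.

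Fix a basis of $q\Lambda$. For a basis vector $w$, with positive and negative parts $w^+,w^-$, put
$$\theta_w=\nu^{w^+}-\nu^{w^-}.$$
This signed measure is supported on one coset of $L$. Cumulants add under convolution and determine moments, so its $\mathbb Z^D$-moments of orders $0,\dots,M$ vanish. Translate it to a measure $\theta$ on $L$; these moments still vanish.

Regard $\theta$ as an element of the group algebra $\mathbb R[L]$, writing $[g]$ for the point mass at $g$. Let $\mathcal I$ be the ideal of elements with total mass zero. We claim that $\theta\in\mathcal I^{M+1}$.

If $g$ has finite order and $u$ is the uniform measure on its multiples, then $[0]-[g]=([0]-[g])([0]-u)^M\in\mathcal I^{M+1}$. Write $L\cong\mathbb Z^j\times T'$ with $T'$ finite. Modulo $\mathcal I^{M+1}$, we may therefore replace $\theta$ by its projection onto $\mathbb Z^j$, which is a Laurent polynomial. The map $\mathbb Z^j\to\mathbb Z^D$ is injective, so all moments of this projection through order $M$ vanish. Equivalently, all its derivatives through order $M$ vanish at $(1,\dots,1)$. Multiplying by a monomial and taking the Taylor expansion at that point proves the claim.

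The ideal $\mathcal I$ is generated by the elements $[a-a_\tau]-[0]$. Hence $\theta_w$ is a fixed finite linear combination of translates of convolutions of $M+1$ factors $[a]-[a_\tau]$. Each factor satisfies
$$\big\|\nu_\tau^{*\ell}*([a]-[a_\tau])\big\|_1=O(\ell^{-1/2}). \tag{5}$$
To see this, write $\nu_\tau$ as a mixture giving positive weight to the uniform distribution on $\{a,a_\tau\}$. Except with probability $e^{-\Omega(\ell)}$, some $\ell'=\Omega(\ell)$ of the summands come from this component. Condition on which summands these are and on the values of the others. The distance is then at most that between $\mathrm{Bin}(\ell',1/2)$ and its shift by one, which is $O(\ell^{-1/2})$.

Suppose $h_0$ has all entries at least $\alpha\lambda/2$. Assign each of the $M+1$ factors its own $\lfloor\alpha\lambda/(2M+2)\rfloor$ summands of the appropriate type. Since the $\ell_1$ norm is submultiplicative under convolution, (5) gives
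$$\big\|\nu^{h_0+w^+}-\nu^{h_0+w^-}\big\|_1=\|\nu^{h_0}*\theta_w\|_1=O(\lambda^{-(M+1)/2}). \tag{6}$$

Finally, the coordinates of $h-h'$ in the fixed basis are $O(\lambda)$. Rounding these coordinates along the segment from $h'$ to $h$ gives a walk of $O(\lambda)$ steps, each adding or subtracting one basis vector, that stays within distance $O(1)$ of the segment. All entries along the walk are at least $\alpha\lambda-O(1)$, so (6) applies to every step when $\lambda$ is large. Summing over the steps gives $O(\lambda^{-(M-1)/2})$. ∎
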